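# The Exact Node Capacity of Key Pre-Distribution for Unknown End-to-End Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network model of Zhou and El Gamal, each of $n$ nodes stores $l$ secret bits before the traffic is known, all transmissions are overheard, and up to $t\le n-2$ nodes are hacked. We ask how many secure bits every node can be promised, however it later divides them among its partners. Encryption is end to end, and each pair derives its key without regard to the traffic of other pairs. We determine the answer exactly for all $n$ and $t$. When $n-t$ is even, one promised bit costs
$$t+\frac{(n-t-1)!!}{(n-t-2)!!}\;\approx\; t+\sqrt{2(n-t)/\pi}$$
stored bits. The converse allows nonlinear key distributions and two-party public discussion, and reduces the problem to the return time of a simple random walk. It is met by a perfectly secret, non-interactive code based on resultant matrices. For $t=0$ and even $n\ge 6$ at the sizes we tabulate, and asymptotically, this code outperforms Blom's scheme and all schemes that distribute copies of bits. We also find the exact tradeoff with the network rate, the exact rate region for disjoint channels at unknown positions, and the sharp asymptotic capacity when each node has at most $d=o(n-t)$ partners.

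## I. Introduction

The one-time pad [1] converts a shared secret string into perfectly secure communication of the same length. Zhou and El Gamal [2] carried this idea to networks whose nodes receive correlated secret bits before deployment. They rated a key distribution by the rate it can give to one channel and by the total rate it can give when all channels are equally busy. Their hybrid schemes do well on both measures. Neither measure says what happens when, for example, every node is busy with a single partner chosen after deployment. In this paper we ask what rate can be promised to each node for every choice of partners. The corresponding guarantee in network design is known as the hose model [3].

For one channel the answer is classical. Blom's scheme [4] stores $t+1$ symbols per key symbol, and Blundo et al. [5] proved this optimal. Beimel and Chor [6] studied the effect of interaction and of limiting the number of uses. These works hide a key from a coalition of nodes. They do not make the keys of different pairs jointly independent, which is needed when all the keys serve as one-time pads. Joint independence is treated in [2] for schemes that, like those of [7], hand out copies of bits. Closest in spirit is the work of Zhao and Sun [8], who showed that a harmonic number is the exact storage cost of secure summation over an unknown set of users. To our knowledge, the capacities studied here have not been determined before.

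Consider six nodes, none hacked, which will split into three pairs in an unknown way. Separate keys for all pairs give each channel rate $1/5$, and one key common to all nodes gives $1/3$. Neither the schemes of [2] nor Blom's scheme can exceed $1/2$. Now choose a random linear functional on the 24-dimensional space of polynomials in $x_1,x_2$ of degrees below 4 and 6. Node $i$ stores its restriction to the multiples of $(x_1-\alpha_i)(x_2-\alpha_i)$, which takes 15 symbols. Any two nodes then share 8 symbols. It turns out that the symbols of any three disjoint pairs are independent, and that the resulting rate $8/15$ is optimal.

We answer three questions: (i) what rate can be guaranteed to every node, and how does it depend on the total traffic? (ii) which rates can be guaranteed to disjoint channels whose positions are unknown? and (iii) what changes when each node spreads its traffic over $d$ partners?

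Section II defines the model and Section III states the results. Section IV describes the scheme and compares it with earlier ones. Section V discusses the assumptions and some open questions. The proofs are in Section VI.

## II. Definitions

The nodes are $1,\dots,n$, and a *channel* is an unordered pair of nodes. We fix $t\le n-2$ and write $N=n-t$. For a set $\mathcal N_h$ of at most $t$ hacked nodes, $\mathcal P_s$ is the set of channels with no hacked terminal.

A *scheme* of length $l$ has two phases. First, node $i$ receives a string $\mathbf u_i$ of at most $l$ bits. The joint distribution of these strings is arbitrary, and $\mathbf u_h$ denotes the strings of the hacked nodes. Second, the terminals of a channel $e$ that needs $m_e$ key bits run a two-party protocol, using their own strings and fresh private randomness. They exchange a public transcript $\mathbf f_e$ and output $\mathbf s_e,\mathbf s'_e\in\{0,1\}^{m_e}$. The protocol may depend on $e$ and $m_e$, but not on the other channels.

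A *demand* is a vector $r=(r_e)$ of nonnegative channel rates. A channel is *active* if $r_e>0$. We write $r(P)=\sum_{e\in P}r_e$. The *node rate* of $r$ is $\max_i\sum_{e\ni i}r_e$, and its *network rate* is $\sum_e r_e$.

A scheme *supports* $r$ with slack $\epsilon$ if, for $m_e=\lfloor(1-\epsilon)lr_e\rfloor$, every channel has $\Pr[\mathbf s_e\ne\mathbf s'_e]\le\epsilon$ and every hacked set satisfies
$$H\big((\mathbf s_e)_{e\in\mathcal P_s}\,\big|\,(\mathbf f_e)_e,\mathbf u_h\big)\ \ge\ \sum_{e\in\mathcal P_s}m_e-\epsilon l. \tag{1}$$
This is a relaxed form of the joint independence used in the proofs of [2].

A family of demands is *achievable* if, for every $\epsilon\in(0,1)$, there are schemes of arbitrarily large length, each supporting the whole family. It is *perfectly achievable* if, in addition, there is no public discussion, the keys always agree, and the keys in (1) are exactly uniform and independent of $\mathbf u_h$. The *node capacity* $C_{\rm node}$ is the supremum of the $\rho$ for which the family of all demands of node rate at most $\rho$ is achievable.

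The results are expressed through
$$w_k=4^{-k}\binom{2k}{k},\qquad W(y)=\int_0^y w_{\lfloor z\rfloor}\,dz .$$
With $0!!=(-1)!!=1$, for integers $M\ge1$ we have
$$W(M)=\sum_{k=0}^{M-1}w_k=2Mw_M=\frac{(2M-1)!!}{(2M-2)!!}.$$
We also use $w_k\le(\pi k)^{-1/2}$ and $W(y)=2\sqrt{y/\pi}\,(1+O(1/y))$.

## III. Summary of Main Results

If the demand were known in advance, separate keys of the right lengths would give node rate 1. The first theorem gives the exact cost of not knowing it.

**Theorem 1.** *For a network of $n$ nodes with at most $t\le n-2$ hacked,*
$$C_{\rm node}=\frac1{t+W\!\left(\frac{n-t}2\right)}.$$
*This node rate is perfectly achievable.*

For $t=0$ and $n=2,3,4,6,8$, the capacity is $1,\ 4/5,\ 2/3,\ 8/15,\ 16/35$. A larger node rate can be promised if the total traffic is limited.

**Theorem 2.** *Let $0<\rho\le R$. The family of all demands with node rate at most $\rho$ and network rate at most $R$ is achievable if and only if*
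$$\rho\,\big(t+W(\min\{R/\rho,\,N/2\})\big)\le1 .$$
*In that case it is perfectly achievable.*

At $R=\rho$ this gives the value $1/(t+1)$ of [4], [5]. (The smaller channel capacity in [2] is the optimum among schemes that distribute copies of bits.)

Unequal rates obey a single linear inequality.

**Theorem 3.** *Let $2M\le N$ and $\rho_1\ge\dots\ge\rho_M>0$. The following are equivalent.*

1. *The family of demands on at most $M$ node-disjoint channels, whose rates in decreasing order are at most $\rho_1,\rho_2,\dots$, is achievable.*
2. *The larger family of demands in which, for every $k$, the channels touching any $k$ nodes have total rate at most $\rho_1+\dots+\rho_{\min(k,M)}$ is perfectly achievable.*
3. *The rates satisfy*
$$t\rho_1+\sum_{k=1}^Mw_{k-1}\rho_k\le1. \tag{2}$$

Thus the busiest channel costs $t+1$ stored bits per message bit. The next ones cost $\frac12,\frac38,\frac5{16},\dots$, whatever the values of $n$ and $t$.

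Finally, let $C_d$ be the supremum of the $\rho$ for which the following family is achievable: each node has at most $d$ active channels, each of rate at most $\rho$.

**Theorem 4.** *As $d/N\to0$, uniformly in $t$,*
$$C_d=\frac{1+O\big((d/N)^{1/3}\big)}{t+\sqrt{2dN/\pi}} .$$
*Rates of this form are perfectly achievable.*

## IV. Network Schemes

### A. Key Pre-Distribution

Fix a finite field $\mathbb F$ and an integer $M\ge1$, called the *order*. For $c=0,1,2$, let $A_c$ be the space of polynomials in $x_1,\dots,x_{M-1}$ whose degree in each $x_k$ is less than $2k+c$. With $\mu=\mu_M=(2M-2)!!$,
$$\dim A_0=\mu,\qquad \dim A_1=\mu W(M),\qquad\dim A_2=\mu M .$$
To resist hacking, we adjoin variables $z_1,\dots,z_t$ and put
$$B_0=A_0,\qquad B_1=A_1+\sum_a z_aA_0,\qquad B_2=A_2+\sum_az_aA_1+\sum_{a\le a'}z_az_{a'}A_0 .$$
Node $i$ has a public *label* $g_i$, which is the sum of a multilinear polynomial in the $x_k$ and a linear form in the $z_a$. Hence $g_iB_0\subseteq B_1$ and $g_iB_1\subseteq B_2$.

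In the *resultant key scheme*, a uniformly random linear map $\Lambda:B_2\to\mathbb F$ is drawn, and node $i$ stores $\Lambda(g_i\phi)$ for $\phi$ in a basis of $B_1$. This takes $\mu(t+W(M))$ symbols. Nodes $i$ and $j$ can both evaluate $\Lambda$ on $K_{ij}=g_ig_jB_0$.

Order 1 is Blom's scheme. For $t=0$ and $M$ disjoint channels, the map $(\phi_{ij})\mapsto\sum g_ig_j\phi_{ij}$ is one of the Sylvester-type resultant matrices of Sturmfels and Zelevinsky [9]. The choice of staggered degrees was suggested by the supernatural bundles of Eisenbud and Schreyer [10].

### B. Security Criteria

Let $V_h=\sum_{i\in\mathcal N_h}g_iB_1$. For $P\subseteq\mathcal P_s$, the number of independent common symbols of $P$ that remain secret is
$$D(P,\mathcal N_h)=\dim\Big(V_h+\sum_{e\in P}K_e\Big)-\dim V_h .$$
Viewing $P$ as a graph, let $\tau(P)$ be the size of a smallest vertex cover. Let $\operatorname{adj}(P)$ be the number of pairs of channels in $P$ that share a terminal.

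**Lemma 5.** *Over every sufficiently large field there are labels such that, whenever $|\mathcal N_h|=t$ and $P\subseteq\mathcal P_s$:*

*(a) $D(P,\mathcal N_h)\ge\mu\min\{\tau(P),M\}$;*

*(b) if $|P|\le M$, then $D(P,\mathcal N_h)\ge\mu\big(|P|-\operatorname{adj}(P)\,w_{M-|P|+1}\big)$.*

We use these labels from now on. As in [2], independent schemes can share the storage. Given weights $\lambda_k\ge0$ on finitely many orders, not all zero, put
$$r_{\rm sec}(P,\mathcal N_h)=\sum_k\lambda_k\,D_k(P,\mathcal N_h)/\mu_k ,$$
where $D_k$ refers to order $k$. Enlarging $\mathcal N_h$ cannot increase this quantity. Any hacked set can be enlarged to size $t$ while avoiding a given unhacked channel, so Lemma 5(a) gives
$$r_{\rm sec}(P,\mathcal N_h)\ge\sum_k\lambda_k\qquad(P\neq\emptyset). \tag{3}$$

**Lemma 6.** *Suppose $\sum_k\lambda_k(t+W(k))\le1$. A family is perfectly achievable if, over all sufficiently large fields, each of its demands satisfies $r(P)\le r_{\rm sec}(P,\mathcal N_h)$ for all sets $P\subseteq\mathcal P_s$ of active channels in the following two cases:*

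*(i) $|\mathcal N_h|=t$;*

*(ii) $|\mathcal N_h|<t$ and the channels of $P$ have a common terminal.*

The proof gives each channel one fixed pad, which it consumes from the beginning. A channel therefore need not know even its own rate in advance.

### C. Maximum Rates

Let $t=0$, let $n$ be even, and give rate $\rho$ to each channel of a uniformly random perfect matching. A bit copied to $a$ nodes is shared by some matched pair with probability
$$\pi_a=1-\prod_{i=0}^{a-1}\frac{n-2i}{n-i}.$$
Counting such bits gives $\rho\le\max_a2\pi_a/a$ for every scheme that distributes copies of bits, including the combinational and random key schemes of [2].

Blom's scheme with $k$ symbols per node has one common symbol per pair and $k(k+1)/2$ independent symbols in all. Hence $\rho\le\min\{1/k,(k+1)/n\}$. Both counts are additive, so a hybrid cannot exceed the larger of the two bounds.

| $n$ | Copied bits, at most | Blom, at most | $C_{\rm node}$ |
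|---|---|---|---|
| 4 | 0.667 | 0.500 | 0.667 |
| 6 | 0.500 | 0.500 | 0.533 |
| 10 | 0.349 | 0.333 | 0.406 |
| 100 | 0.095 | 0.100 | 0.126 |
| $\to\infty$ | $0.903/\sqrt n$ | $1/\sqrt n$ | $1.253/\sqrt n$ |

*Table I. Node rates for $t=0$, rounded.*

## V. Discussions

### A. Keys That Depend on the Whole Demand

The converses remain valid if a key may depend on the entire demand, provided that it is computed without discussion and without error. In Section VI-A, replace $\mathbf s_e$ by the list of all keys that channel $e$ could use, and let $\mathbf f_e$ be empty. This list is a function of either terminal's string, so (4) below is immediate. The lower bounds obtained from (1) only improve.

### B. Further Questions

1. We do not treat relaying, or interactive protocols that depend on the traffic of other channels. What are the exact capacities in those models?
2. The scheme of order $M$ uses blocks of $(2M-2)!!$ symbols over a large field. How closely can the capacity be approached with blocks of polynomial size?
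3. What is the sharp constant in Theorem 4 when $d$ is proportional to $N$?

## VI. Proofs of Main Results

### A. A Common Converse

Fix an achievable family and rates $\rho_1,\dots,\rho_M$. Assume that the family contains every demand with a single active channel at one of these rates. Take a sequence of schemes with $\epsilon\to0$ and $l\to\infty$. Only finitely many demands will be used, so all error terms are uniform.

We use the bound of Maurer [11] and Ahlswede and Csiszár [12]. If the private randomness used on $e=\{i,j\}$ is independent of $(\mathbf u_i,\mathbf u_j,Z)$, then
$$H(\mathbf s_e\mid\mathbf f_e,Z)\le I(\mathbf u_i;\mathbf u_j\mid Z)+o(l). \tag{4}$$
Indeed, a public message cannot increase the mutual information between the two terminals' inputs, conditioned on $Z$ and the transcript. So $I(\mathbf s_e;\mathbf s'_e\mid\mathbf f_e,Z)\le I(\mathbf u_i;\mathbf u_j\mid Z)$, and Fano's inequality gives (4).

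*Step 1: the hacked nodes.* Order the nodes uniformly at random. Let $h_k$ be the expected entropy of the string of the $(k+1)$st node given the first $k$ strings. Then $h_k-h_{k+1}$ is the expected mutual information between the next two strings given the first $k$. For $k<t$, this is at least $\rho_1l-o(l)$ by (1) and (4). Since $h_0\le l$, some set $\mathcal N_h$ of size $t$ satisfies
$$\frac1N\sum_{i\notin\mathcal N_h}H(\mathbf u_i\mid\mathbf u_h)\le(1-t\rho_1)l+o(l). \tag{5}$$
We fix this set.

*Step 2: a recursion.* Give each unhacked node $d$ *slots*, where $2M\le dN$. Except in Theorem 4, we take $d=1$. Order the slots uniformly at random. For $k\le M$, slots $2k-1$ and $2k$ form *pair* $k$. A pair is *good* if its two owners are different and no earlier pair has the same two owners.

For a good pair $k$, run the protocol of rate $\rho_k$ between its owners, obtaining $(\mathbf s_k,\mathbf f_k)$. For other pairs, let both be empty. For $2j+a\le2M$, define
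$$\Phi(j,a)=\frac1l\,\mathbb E\,H(\mathbf s_{\le j},\mathbf u_S\mid\mathbf f_{\le j},\mathbf u_h),$$
where $S$ is the set of owners of slots $2j+1,\dots,2j+a$. The entropy is computed for a fixed ordering and then averaged over orderings.

We claim that, for $a\ge1$ and $2j+a<2M$,
$$2\Phi(j,a)\ \ge\ \Phi(j,a+1)+\Phi(j+1,a-1)-o(1). \tag{6}$$
Let $i,i'$ own the slots of pair $j+1$. Let $Z$ consist of $\mathbf s_{\le j}$, $\mathbf f_{\le j}$, $\mathbf u_h$ and the strings of the owners of the $a-1$ slots after that pair. Given the first $2j$ slots, the remaining slots are in uniformly random order. Therefore
$$\tfrac1l\,\mathbb E\,I(\mathbf u_i;\mathbf u_{i'}\mid Z)=2\Phi(j,a)-\Phi(j,a-1)-\Phi(j,a+1).$$
The chain rule also gives
$$\Phi(j+1,a-1)\le\Phi(j,a-1)+\tfrac1l\,\mathbb E\,H(\mathbf s_{j+1}\mid\mathbf f_{j+1},Z).$$
Applying (4) to the last term proves (6). When pair $j+1$ is not good, that term is zero and (4) is not needed.

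*Step 3: boundary values.* Fix an ordering and a state $(j,a)$. A *completion* is a demand $r$ in the family, with active channels only in $\mathcal P_s$, such that each good pair $k\le j$ has rate $\rho_k$ and every other active channel has a terminal in $S$. By (1) and the chain rule,
$$l\sum_er_e-o(l)\le H(\mathbf s_{\le j},\mathbf u_S\mid\mathbf f_{\le j},\mathbf u_h)+\sum_{\text{other }e}H(\mathbf s_e\mid\mathbf f_e,\mathbf u_S).$$
Each term of the last sum is $o(l)$ by (4), since $\mathbf u_S$ includes the string of one terminal. So if we choose a completion for every ordering, its expected network rate is at most $\Phi(j,a)+o(1)$.

*Step 4: the random walk.* Start at $(0,1)$. From $(j,a)$, move to $(j,a+1)$ or $(j+1,a-1)$ with equal probability. Stop when $a=0$ or $2j+a=2M$.

The coordinate $a$ is a simple random walk at time $2j+a$, after a first step from 0 to 1. It avoids 0 through time $2k$ with probability $w_k$ [13, Ch. III]. Thus the walk ends at $(j,0)$ with probability $w_{j-1}-w_j$ for $1\le j\le M$. With the remaining probability $w_M$, it ends at some $(j,2M-2j)$ with $j<M$.

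By (6), $\Phi(0,1)$ is at least the expected final value of $\Phi$, up to $o(1)$. By (5), $\Phi(0,1)\le1-t\rho_1+o(1)$. Suppose that $(j,0)$ has completions of expected network rate at least $b_j$, and that each $(j,2M-2j)$ with $j<M$ has completions of expected network rate at least $b_*$. Then
$$1\ \ge\ t\rho_1+\sum_{j=1}^M(w_{j-1}-w_j)\,b_j+w_Mb_* . \tag{7}$$

### B. Proof of Theorem 3

The implication $2\Rightarrow1$ holds because $k$ nodes touch at most $k$ disjoint channels.

For $1\Rightarrow3$, take $d=1$, so that all pairs are good. Complete $(j,0)$ by the first $j$ pairs, and $(j,2M-2j)$ by all $M$ pairs. Then $b_j=\rho_1+\dots+\rho_j$ and $b_*=b_M$, and (7) becomes (2).

For $3\Rightarrow2$, put $\lambda_k=\rho_k-\rho_{k+1}$, with $\rho_{M+1}=0$. Then $\sum_k\lambda_k(t+W(k))$ is the left side of (2). If $|\mathcal N_h|=t$, Lemma 5(a) gives
$$r_{\rm sec}(P,\mathcal N_h)\ge\sum_k\lambda_k\min\{\tau(P),k\}=\sum_{k\le\min(\tau(P),M)}\rho_k . \tag{8}$$
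The right side is at least $r(P)$, since every channel of $P$ touches a minimum cover. Channels with a common terminal have total rate at most $\rho_1=\sum_k\lambda_k$, so case (ii) follows from (3). Lemma 6 now applies. ∎

### C. Proof of Theorems 1 and 2

Theorem 1 is the case $R=n\rho/2$ of Theorem 2. Put $\xi=\min\{R/\rho,N/2\}\ge1$, and let
$$\rho_k=\rho\min\{1,\xi-k+1\},\qquad 1\le k\le\lceil\xi\rceil .$$
For these rates, the left side of (2) equals $\rho(t+W(\xi))$.

For achievability, use $\lambda_k=\rho_k-\rho_{k+1}$ as above. Inequality (8) does not require $2M\le N$, and it gives $r_{\rm sec}(P,\mathcal N_h)\ge\rho\min\{\tau(P),\xi\}$ when $|\mathcal N_h|=t$. On the other hand, $r(P)$ is at most each of $\rho\tau(P)$, $R$ and $N\rho/2$. Case (ii) again follows from (3), so Lemma 6 applies.

If $2\lceil\xi\rceil\le N$, the converse follows from Theorem 3. Otherwise $N=2M+1$ and $M<\xi\le M+\frac12$ for an integer $M\ge1$. Apply (7) with $M$ pairs of rate $\rho$ and $b_j=j\rho$.

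To complete $(j,2M-2j)$, place a cycle on the $2(M-j)+1\ge3$ unhacked nodes outside the first $j$ pairs. Divide the rate $(\xi-j)\rho$ equally among its channels. Every node then has rate at most $\rho$, and the network rate is $\xi\rho\le R$. Only one node of the cycle lies outside $S$, so this is a completion. With $b_*=\xi\rho$, inequality (7) reads
$$1\ge\rho\big(t+W(M)+(\xi-M)w_M\big)=\rho(t+W(\xi)).\qquad∎$$

### D. Proof of Theorem 4

Assume $d<N$. For the converse, use $d$ slots per node, $M=\lfloor dN/2\rfloor$, and $\rho_k=\rho$ for all $k$. When $d=1$, all pairs are good. When $d\ge2$, we have $N\ge3$, and a given pair fails to be good with probability at most
$$\frac{d-1}{dN-1}+\frac{(d-1)^2}{dN-3}\le\frac dN .$$
The first term accounts for equal owners, and the second for another pair with the same owners.

The good pairs form a graph of maximum degree at most $d$, so they supply completions with $b_j=(1-d/N)j\rho$ and $b_*=b_M$. By (7),
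$$\rho\big(t+(1-d/N)\,W(\lfloor dN/2\rfloor)\big)\le1 .$$
This is the required upper bound.

For achievability, let $\eta=(d/N)^{1/3}$. Use the single order $M=\lceil(\frac12+\eta)dN\rceil$ with weight $\lambda=1/(t+W(M))$, and set $\rho=(1-\eta)\lambda$.

If $|\mathcal N_h|=t$, a set $P\subseteq\mathcal P_s$ of active channels has $|P|\le dN/2$ and $\operatorname{adj}(P)\le(d-1)|P|$. Moreover,
$$d\,w_{M-|P|+1}\le\frac d{\sqrt{\pi\eta dN}}\le\eta .$$
Lemma 5(b) therefore gives $r_{\rm sec}(P,\mathcal N_h)\ge(1-\eta)\lambda|P|\ge r(P)$.

Active channels with a common terminal involve at most $d+1\le N$ nodes. A smaller hacked set can be enlarged to size $t$ while avoiding them, so case (ii) follows from case (i). Lemma 6 applies, and $W(M)=(1+O(\eta))\sqrt{2dN/\pi}$. ∎

### E. Proof of Lemma 5

Give the vertices distinct elements $\alpha_i\in\mathbb F$. Put
$$p_i=\prod_{k=1}^{M-1}(x_k-\alpha_i),\qquad E_M(P)=\sum_{\{i,j\}\in P}p_ip_jA_0\subseteq A_2 .$$
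We first prove both bounds for $\dim E_M(P)$, and then add the hacked nodes.

**Lemma 7.** *If $\tau(P)\ge M$, then $E_M(P)=A_2$.*

*Proof.* We use induction on $M$. For $M=1$, both spaces equal $\mathbb F$.

For $M\ge2$, take an induced subgraph $G$ with as few vertices as possible subject to $\tau(G)\ge M$. Then $\tau(G)=M$, and $\tau(G-v)=M-1$ for every vertex $v$.

The vertex set $U$ of $G$ has at most $2M$ elements. This fact is due to Erdős and Gallai [14], and we include a proof. If $|U|>2M$, the complement of a minimum cover is an independent set larger than its neighborhood. Take a minimal independent set $I$ whose neighborhood $\Gamma$ is smaller than $I$, and let $v\in I$. By Hall's theorem, $I\setminus\{v\}$ can be matched onto $\Gamma$. A minimum cover of $G-v$ thus contains at least $|\Gamma|$ vertices of $I\cup\Gamma$. Replacing them by $\Gamma$ gives a cover of $G$ of size at most $M-1$, a contradiction.

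Write $x=x_{M-1}$, and let $\theta_v=\prod_{i\in U\setminus\{v\}}(x-\alpha_i)$. By Lagrange interpolation, the $\theta_v$ span the polynomials in $x$ of degree below $|U|$. Hence their multiples of degree below $2M$ span all polynomials in $x$ of degree below $2M$. So $A_2$ is spanned by products $\phi\theta$, where $\theta$ is such a multiple of some $\theta_v$ and $\phi$ lies in the space $A_2'$ of order $M-1$.

Use primes for order $M-1$. The induction hypothesis for $G-v$ gives $\phi=\sum p'_ip'_j\phi_{ij}$, summed over the edges of $G-v$, with $\phi_{ij}\in A'_0$. Therefore
$$\phi\theta=\sum p_ip_j\cdot\phi_{ij}\frac{\theta}{(x-\alpha_i)(x-\alpha_j)} .$$
Each fraction is a polynomial of degree below $2M-2$, so $\phi\theta\in E_M(P)$. ∎

If $\tau(P)<M$, add $M-\tau(P)$ disjoint edges on new vertices. By Lemma 7 the span then has dimension $\mu M$, and each new edge contributes at most $\mu$. Thus, in all cases,
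$$\dim E_M(P)\ge\mu\min\{\tau(P),M\}. \tag{9}$$

The next lemma is needed only for Theorem 4.

**Lemma 8.** *If $q=|P|\le M$, then $\dim E_M(P)\ge\mu\big(q-\operatorname{adj}(P)\,w_{M-q+1}\big)$.*

*Proof.* We may assume $q\ge2$ and extend $\mathbb F$ to its algebraic closure. On $(\mathbb P^1)^{M-1}$, let
$$\mathcal L_v=\mathcal O(3-v,\,5-v,\,\dots,\,2M-1-v).$$
Then $H^0(\mathcal L_0)=A_2$ and $H^0(\mathcal L_2)=A_0$, and each $p_i$ is a section of $\mathcal O(1,\dots,1)$.

Taylor's theorem [15], [16, Exercise 17.11] states that any finite list of monomials has a free resolution with one summand for each sublist, twisted by the least common multiple of that sublist. Near any point, each $p_i$ is a unit times a product of local coordinates, and different $p_i$ involve disjoint sets of coordinates. The theorem therefore applies locally to the products $p_ip_j$. It gives a complex
$$0\to T_q\to\dots\to T_1\to T_0,\qquad T_k=\bigoplus_{Q\subseteq P,\ |Q|=k}\mathcal L_{v(Q)},$$
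that is exact except at $T_0$. Here $v(Q)$ is the number of vertices touched by $Q$.

On global sections, the last map is $A_0^{\,q}\to A_2$, with image $E_M(P)$. Splitting the complex into short exact sequences bounds the dimension of the kernel of this map by $\sum_{i\ge0}h^i(T_{i+2})$.

For $|Q|=i+2$ we have $3\le v(Q)\le2M$. If $v(Q)$ is even, one factor of $\mathcal L_{v(Q)}$ is $\mathcal O(-1)$, and all its cohomology vanishes. If $v(Q)=2c+3$, the Künneth formula puts all its cohomology in degree $c$, with dimension $(2c-1)!!\,(2M-3-2c)!!$.

Thus $Q$ contributes only if $v(Q)=2|Q|-1$. This means that $Q$ consists of two adjacent edges and $i$ isolated edges. There are at most $\operatorname{adj}(P)\binom{q-2}i$ such sets. Wallis' integral gives
$$\frac{(2i-1)!!\,(2M-3-2i)!!}{\mu}=\frac2\pi\int_0^{\pi/2}\sin^{2i}y\,\cos^{2(M-1-i)}y\,dy .$$
Multiplying by $\binom{q-2}i$ and summing over $i$ gives
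$$\frac2\pi\int_0^{\pi/2}\cos^{2(M-q+1)}y\,dy=w_{M-q+1}.$$
So the kernel has dimension at most $\mu\operatorname{adj}(P)\,w_{M-q+1}$. ∎

It remains to find labels for which $D(P,\mathcal N_h)\ge\dim E_M(P)$ for all $|\mathcal N_h|=t$ and $P\subseteq\mathcal P_s$. Treat the coefficients of the labels as indeterminates, and fix one pair $(P,\mathcal N_h)$.

Consider the specialization in which the hacked nodes have labels $z_1,\dots,z_t$ and every other node $i$ has label $p_i$. There $V_h$ has dimension
$$\delta=t\dim A_1+\tbinom{t+1}2\mu ,$$
and $V_h+\sum_{e\in P}K_e$ has dimension $\delta+\dim E_M(P)$. Hence there is a minor, nonzero as a polynomial in the labels, whose nonvanishing guarantees that the latter space has at least this dimension.

For any labels, the map $B_1^{\,t}\to V_h$ has the relations $g_i(g_j\phi)-g_j(g_i\phi)=0$, for hacked $i<j$ and $\phi$ in a basis of $B_0$. These $\binom t2\mu$ relations are linearly independent at the specialization. So the nonvanishing of a second nonzero minor guarantees
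$$\dim V_h\le t\dim B_1-\tbinom t2\mu=\delta .$$
Where both minors are nonzero, $D(P,\mathcal N_h)\ge\dim E_M(P)$.

The product of these minors over all $(P,\mathcal N_h)$ is a nonzero polynomial, and its degree is bounded independently of $\mathbb F$. Over a large field it is nonzero at some point, which gives the labels. Lemma 5 now follows from (9) and Lemma 8. ∎

### F. Proof of Lemma 6

We first extend the hypothesis to all $P$ and all $|\mathcal N_h|\le t$, by downward induction on $|\mathcal N_h|$. Suppose $|\mathcal N_h|<t$. Choose a terminal $v$ of a channel in $P$, and let $P_v$ consist of the channels of $P$ at $v$. Since $K_e\subseteq g_vB_1$ for $e\in P_v$,
$$r_{\rm sec}(P,\mathcal N_h)\ge r_{\rm sec}(P_v,\mathcal N_h)+r_{\rm sec}(P\setminus P_v,\mathcal N_h\cup\{v\})\ge r(P).$$
The last step uses case (ii) and the induction hypothesis. Adding inactive channels to $P$ preserves the inequality.

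Fix $\epsilon$ and a large integer $L$. Over $\mathbb F_{2^\beta}$, run $\lfloor\lambda_kL/\mu_k\rfloor$ independent copies of each order $k$. A node stores at most $L$ symbols, so we take $l=\beta L$. Channel $e$ needs
$$\kappa_e=\lceil m_e/\beta\rceil\le(1-\epsilon)Lr_e+1$$
symbols. For large $L$, the copies together give $P$ a secret dimension of at least $(1-\epsilon/2)L\,r_{\rm sec}(P,\mathcal N_h)$. By (3), this is at least $\sum_{e\in P}\kappa_e$ once $L$ is large, independently of $\beta$ and of the demand.

Rado's theorem [17] states that one can choose $\kappa_e$ vectors from each of several subspaces, all jointly independent, if and only if every subfamily $P$ spans dimension at least $\sum_{e\in P}\kappa_e$. We apply it to the common spaces of the unhacked channels, modulo the space known to the hacked nodes. For each hacked set and each vector $\kappa$ arising from the family, it gives an independent choice.

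Now give every channel one sequence of vectors in its common space, with indeterminate coefficients. For each hacked set and each $\kappa$, independence of the first $\kappa_e$ vectors of all unhacked channels, modulo the hacked space, is guaranteed by a minor. The preceding paragraph shows that this minor can be chosen to be a nonzero polynomial.

The single-channel inequalities give $r_e\le\sum_k\lambda_k$. So the number of vectors $\kappa$ and the degrees of the minors are bounded independently of $\beta$. For large $\beta$, one choice of coefficients makes all the minors nonzero.

The pad of a channel is the sequence of values of the random linear maps on its vectors, and its key is the first $m_e$ bits of the pad. Both terminals can compute this key without discussion. Linear independence modulo the hacked space makes the unhacked keys jointly uniform and independent of $\mathbf u_h$. ∎

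## References

[1] C. E. Shannon, "Communication theory of secrecy systems," *Bell Syst. Tech. J.*, vol. 28, 1949.

[2] H. Zhou and A. El Gamal, "Network information theoretic security," arXiv:2001.05169, 2020.

[3] N. G. Duffield et al., "A flexible model for resource management in virtual private networks," in *Proc. ACM SIGCOMM*, 1999.

[4] R. Blom, "An optimal class of symmetric key generation systems," in *Proc. EUROCRYPT*, 1984.

[5] C. Blundo, A. De Santis, A. Herzberg, S. Kutten, U. Vaccaro, and M. Yung, "Perfectly secure key distribution for dynamic conferences," *Inf. Comput.*, vol. 146, 1998.

[6] A. Beimel and B. Chor, "Communication in key distribution schemes," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[7] L. Eschenauer and V. D. Gligor, "A key-management scheme for distributed sensor networks," in *Proc. ACM CCS*, 2002.

[8] Y. Zhao and H. Sun, "MDS variable generation and secure summation with user selection," arXiv:2211.01220, 2022.

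[9] B. Sturmfels and A. Zelevinsky, "Multigraded resultants of Sylvester type," *J. Algebra*, vol. 163, 1994.

[10] D. Eisenbud and F.-O. Schreyer, "Betti numbers of graded modules and cohomology of vector bundles," *J. Amer. Math. Soc.*, vol. 22, 2009.

[11] U. M. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[12] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, Part I," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[13] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. I, 3rd ed. Wiley, 1968.

[14] P. Erdős and T. Gallai, "On the minimal number of vertices representing the edges of a graph," *Publ. Math. Inst. Hungar. Acad. Sci.*, vol. 6, 1961.

[15] D. Taylor, "Ideals generated by monomials in an R-sequence," Ph.D. dissertation, Univ. of Chicago, 1966.

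[16] D. Eisenbud, *Commutative Algebra with a View Toward Algebraic Geometry*. Springer, 1995.

[17] R. Rado, "A theorem on independence relations," *Quart. J. Math.*, vol. 13, 1942.
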